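# Multi-block ADMM with block-dependent penalties and linear multiplier rules: nearly O(1/K) ergodic rates and matching lower bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** The symmetric generalized ADMM of Liu, Duan and Sun gives its two subproblems different penalties, updates the multiplier from both partial residuals, and has the ergodic rate $O(1/K)$. This paper studies how far these two devices reach with $m$ blocks. We consider one Gauss–Seidel sweep per iteration, with constant penalties and no proximal or correction terms, followed by a time-invariant linear multiplier update that may use all earlier partial residuals. The update coefficients and the multipliers may not grow exponentially. Rates refer to the Lagrangian gap and the constraint violation of the averaged iterate, uniformly over convex problems with a KKT point and full-column-rank blocks.

For every $m\ge3$ and $\delta\in(0,1)$ we construct such a method with rate $O(K^{-1+\delta})$. Tuning it to the horizon gives $(\log K)^{O(m)}/K$. For $m\ge5$ no method of this class has rate $O(1/K)$, and the least ratio of largest to smallest penalty that permits the rate $O(K^{-1+\delta})$ is $\Theta(\delta^{-2(m-3)})$. If the update uses only the full residual and $m\ge3$, the least ratio is $\Theta(\delta^{-2(m-2)})$. In that case we also find the supremum of the attainable exponents for every choice of penalties that are not all equal.

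**Keywords:** Alternating direction method of multipliers; multi-block convex programming; ergodic convergence rate; lower bounds.

**AMS subject classifications.** 90C25, 90C30

## 1 Introduction

The subject of this paper is the convex program with $m$ separate blocks of variables

$$\min\Big\{\theta(x):=\sum_{i=1}^m\theta_i(x_i)\ \Big|\ Ax:=\sum_{i=1}^mA_ix_i=b,\ x_i\in\mathcal X_i\Big\}.\tag{1}$$

Here $\theta_i:\mathbb R^{n_i}\to\mathbb R$ is convex, $A_i\in\mathbb R^{l\times n_i}$, and $\mathcal X_i$ is nonempty, closed and convex. Given penalties $\beta_1,\dots,\beta_m>0$, a Gauss–Seidel sweep computes, for $i=1,\dots,m$,

$$x_i^{k+1}=\operatorname*{argmin}_{x_i\in\mathcal X_i}\Big\{\theta_i(x_i)-\langle\lambda^k,A_ix_i\rangle+\frac{\beta_i}2\Big\|\sum_{j<i}A_jx_j^{k+1}+A_ix_i+\sum_{j>i}A_jx_j^k-b\Big\|^2\Big\}.\tag{2}$$

The sweep produces the *partial residuals*

$$r_i^{k+1}=\sum_{j\le i}A_jx_j^{k+1}+\sum_{j>i}A_jx_j^k-b.$$

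The last of these is the full residual $Ax^{k+1}-b$.

### 1.1 Existing algorithms

The alternating direction method of multipliers (ADMM) [2, 3] is the case $m=2$, $\beta_1=\beta_2=\beta$, with $\lambda^{k+1}=\lambda^k-\beta r_2^{k+1}$. Its ergodic rate is $O(1/K)$ [4]. Liu, Duan and Sun [1] showed that the two penalties need not agree. Without its optional proximal terms, their symmetric generalized ADMM (SGADMM) is (2) with

$$\beta_1=\alpha\beta,\qquad\beta_2=(2\alpha-1)\beta,\qquad\lambda^{k+1}=\lambda^k-(\alpha-1)\beta r_1^{k+1}-\beta r_2^{k+1}.\tag{3}$$

It keeps the rate $O(1/K)$ for all $\alpha\ge1$. Other two-block methods with unequal penalties were obtained by Nilsson, Åkerman and Giselsson [5].

For $m\ge3$, Chen, He, Ye and Yuan [6] proved that the direct extension of ADMM can diverge. A shorter multiplier step, chosen independently of the problem, does not cure this; see Xu and Wang [7]. Convergence is known under error bounds [8] or strong convexity [9]. Lin, Ma and Zhang [10] reach accuracy $\epsilon$ in $O(\epsilon^{-2})$ sweeps by perturbing the problem.

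Other remedies change the primal step. They include back substitution [11], parallel proximal updates [12] and random ordering [13]. Back substitution restores the rate $O(1/K)$.

### 1.2 Contributions and organization

SGADMM suggests a different question: what can be achieved through the penalties and the multiplier alone, with the problem and the sweep (2) left as they are? We allow every *linear rule*

$$\lambda^k=\lambda^0-\sum_{i=1}^m\sum_{j=1}^kc_{ij}\,r_i^{k+1-j},\qquad c_{ij}\in\mathbb R,\quad\limsup_{j\to\infty}|c_{ij}|^{1/j}\le1.\tag{4}$$

The update in (3) is of this form. We call (4) a *residual rule* if $c_{ij}=0$ for all $i<m$. A *scheme* is a choice of penalties together with a linear rule, and its *spread* is $\Lambda=\max_i\beta_i/\min_i\beta_i$.

A scheme has *loss* $\delta$ if its worst-case ergodic rate is $O(K^{-1+\delta})$ and its multipliers never grow exponentially (Definition 2.1). We prove the following for problems with a KKT point and full-column-rank $A_i$.

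1. For every $m\ge3$, every loss $\delta\in(0,1)$ is attainable (Corollary 3.1).
2. For $m\ge5$, loss $0$ is unattainable. The least spread that permits loss $\delta$ is $\Theta(\delta^{-2(m-3)})$. For residual rules and $m\ge3$ it is $\Theta(\delta^{-2(m-2)})$ (Theorem 4.2). Thus for $m\ge5$ and small $\delta$, unequal penalties are indispensable, and partial residuals save a factor of order $\delta^{-2}$.
3. For residual rules, $m\ge3$, and penalties that are not all equal, the infimum of the attainable losses is $4\varphi/\pi$ for an explicit angle $\varphi$, provided this number is below $1$. Otherwise no loss below $1$ is attainable (Theorem 4.1).

The tools come from control theory. Lemma 2.1 is an inequality of Zames–Falb type [14], proved with the doubly hyperdominant matrices of Willems and Brockett [15]; see [16] for such inequalities in optimization. Its monotonicity hypothesis parallels Vigon's condition on Wiener–Hopf factors [17]. Trading gain for phase by fractional integration goes back to Bode [18], and we use the standard discrete fractional sum [19]. We claim no novelty for these devices themselves.

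Section 2 collects notation and lemmas. Section 3 gives the method and its rate, Section 4 proves the lower bounds, and Section 5 concludes.

## 2 Preliminaries

In the lemmas and theorems below, $m\ge3$. We write $\mathbb D$ for the open unit disc, $\mathrm i$ for the imaginary unit, $u^{\mathsf H}$ for the conjugate transpose, and $\Delta=1-z$. Power series are formal until they are shown to converge. Fractional powers are principal values.

**Assumption 2.1.** Each $A_i$ has full column rank. In particular, (2) is well defined.

**Assumption 2.2.** Problem (1) has a KKT point $(x^*,\lambda^*)$. That is, $Ax^*=b$, and $x_i^*$ minimizes $\theta_i(x_i)-\langle\lambda^*,A_ix_i\rangle$ over $\mathcal X_i$ for each $i$.

Put

$$\bar x^K=\frac1K\sum_{k=1}^Kx^k,\qquad\operatorname{gap}(x)=\theta(x)-\theta(x^*)-\langle\lambda^*,Ax-b\rangle,$$

$$D^2=\|\lambda^0-\lambda^*\|^2+\sum_i\|A_i(x_i^0-x_i^*)\|^2.$$

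The gap is nonnegative on $\prod_i\mathcal X_i$, and there $|\theta(x)-\theta(x^*)|\le\operatorname{gap}(x)+\|\lambda^*\|\,\|Ax-b\|$.

**Definition 2.1.** A scheme has *loss* $\delta\in[0,1)$ if there is a constant $M$ with the following property. For every problem satisfying Assumptions 2.1 and 2.2, every KKT point, every start $x_i^0\in\mathcal X_i$, $\lambda^0\in\mathbb R^l$, and every $K\ge1$,

$$\operatorname{gap}(\bar x^K)\le MD^2K^{\delta-1},\qquad\|A\bar x^K-b\|\le MDK^{\delta-1},\qquad\limsup_{k\to\infty}\|\lambda^k\|^{1/k}\le1.$$

By Theorems 3.2 and 3.3 of [1], the two-block scheme (3) has loss $0$.

### 2.1 Generating series and a convexity inequality

For $k\ge0$ set

$$u_{i,k}=A_i(x_i^{k+1}-x_i^*),\qquad p_{i,k}=\lambda^k-\beta_ir_i^{k+1}-\lambda^*,$$

$$\gamma_{i,k}=\theta_i(x_i^{k+1})-\theta_i(x_i^*)-\langle\lambda^*,u_{i,k}\rangle.$$

Then $\operatorname{gap}(x^{k+1})=\sum_i\gamma_{i,k}$. Fix a block and omit its index. The optimality condition of (2) and Assumption 2.2 give

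$$\langle p_k,u_k\rangle\ge\gamma_k\ge0,\qquad\langle p_k,u_k-u_j\rangle\ge\gamma_k-\gamma_j\qquad(j,k\ge0).\tag{5}$$

Define the series $u_i=\sum_ku_{i,k}z^k$, $p_i=\sum_kp_{i,k}z^k$, $r_i=\sum_kr_i^{k+1}z^k$ and $\lambda=\sum_k\lambda^kz^k$. Put $r_0=zr_m$, $C_i=\sum_{j\ge1}c_{ij}z^j$ and $C=\sum_iC_i$. The $C_i$ are analytic in $\mathbb D$. Comparing coefficients gives

$$\lambda=\frac{\lambda^0}\Delta-\sum_iC_ir_i,\qquad\Delta u_i=r_i-r_{i-1}+e_i,\tag{6}$$

where $e_i=A_i(x_i^0-x_i^*)$ for $i\ge2$ and $e_1=-\sum_{i\ge2}e_i$.

Call a real power series *regular* if its coefficient sequence is nonnegative, nonincreasing and convex.

**Lemma 2.1.** If $f,g$ are regular and (5) holds, then for every $n\ge0$,

$$\sum_{k=0}^n\big\langle(\Delta fu)_k,(\Delta gp)_k\big\rangle\ge f_ng_n\sum_{k=0}^n\gamma_k.$$

**Proof.** The coefficients of $F=\Delta f$ satisfy $F_1\le F_2\le\dots\le0$, and their partial sums are the $f_k$. The same holds for $G=\Delta g$. The left side equals $\sum_{j,k=0}^nH_{jk}\langle p_j,u_k\rangle$, where

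$$H_{jk}=\sum_{t=\max(j,k)}^nG_{t-j}F_{t-k}.$$

For $j<k$,

$$H_{jk}=\sum_{t=0}^{n-k}G_{k-j+t}F_t\le G_{k-j}f_{n-k}\le0.$$

By symmetry, $H_{jk}\le0$ also for $j>k$. The column sums satisfy

$$\sum_jH_{jk}=\sum_{t=k}^ng_tF_{t-k}\ge g_kf_{n-k}\ge f_ng_n,$$

and the row sums are nonnegative for the same reason. Hence (5) gives

$$\sum_{j,k}H_{jk}\langle p_j,u_k\rangle=\sum_j\Big(\sum_kH_{jk}\Big)\langle p_j,u_j\rangle-\sum_{j\ne k}H_{jk}\langle p_j,u_j-u_k\rangle\ge\sum_{j,k}H_{jk}\gamma_k.$$

The bound on the column sums finishes the proof. ∎

### 2.2 A quadratic form and its properties

One form governs both the upper and the lower bounds. For $v\in\mathbb C^m$, with indices taken modulo $m$, let

$$B(v)=\sum_{i=1}^m\frac{\bar v_i(v_i-v_{i+1})}{\beta_i}=\|\xi\|^2-\sum_{i=1}^m\tau_i\bar\xi_i\xi_{i+1},\qquad\xi_i=\frac{v_i}{\sqrt{\beta_i}},\quad\tau_i=\sqrt{\frac{\beta_{i+1}}{\beta_i}}.$$

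Let $\Pi_\kappa=\{v:v_m=\kappa v_{m-2}\}$, and define

$$s=\max\Big\{\sum_{i=1}^{m-2}\tau_i\xi_i\xi_{i+1}:\xi\in\mathbb R^{m-1},\ \|\xi\|=1\Big\},\qquad\varphi=\arcsin\min\{s,1\}.\tag{7}$$

For example, $s=\frac12\sqrt{\beta_2/\beta_1}$ when $m=3$. Section 3 needs the condition

$$\operatorname{Re}\big(e^{\mathrm i\chi}B(v)\big)\ge\eta\|v\|^2\qquad\text{for all }v\in\Pi_\kappa,\ |\chi|\le(1-a)\pi/2.\tag{8}$$

**Lemma 2.2.** Let $0<a<1/2$ and $\min_i\beta_i=1$. Condition (8) holds in each of the following cases.

(i) $\kappa=0$, $a>2\varphi/\pi$, and $\eta>0$ is small enough.

(ii) $\kappa=0$, $\beta_i=a^{-2(m-1-i)}$ for $i<m$, $\beta_m=1$, and $\eta=a/(3\Lambda)$.

(iii) $m\ge4$, $\kappa=1/4$, $\beta_i=4(4/a)^{2(m-2-i)}$ for $i\le m-2$, $\beta_{m-1}=1$, $\beta_m=\beta_1$, and $\eta=a/(3\Lambda)$.

**Proof.** We have $\cos\chi\ge\sin(a\pi/2)\ge\sqrt2\,a$ and $\|\xi\|^2\ge\|v\|^2/\Lambda$. On $\Pi_0$ we have $|B(v)-\|\xi\|^2|\le s\|\xi\|^2$, so the left side of (8) is at least $(\sin(a\pi/2)-s)\|\xi\|^2$. This proves (i). It also proves (ii), where $s\le a$.

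In case (iii), substituting $v_m=v_{m-2}/4$ gives

$$B(v)=\big[\|\xi\|^2-\operatorname{Re}(\bar\xi_{m-2}\xi_{m-1})\big]-\frac a4\sum_{i=1}^{m-3}\bar\xi_i\xi_{i+1}-\frac14\Big(\frac a4\Big)^{m-3}\bar\xi_{m-2}\xi_1.$$

The bracket is real and at least $\|\xi\|^2/2$. The other terms have total modulus at most $5a\|\xi\|^2/16$. Since $\sqrt2/2-5/16>1/3$, (8) follows. ∎

**Lemma 2.3.** (i) The set $B(\Pi_0)$ contains the sector $|\arg\zeta|<\varphi$.

(ii) Let $m\ge5$ and $\varphi'=\arcsin\big(\Lambda^{-1/(2m-6)}/(2\sqrt3)\big)$. For every complex linear hyperplane $\Pi\subset\mathbb C^m$, the set $B(\Pi)$ contains the sector $|\arg\zeta|<\varphi'$.

**Proof.** By the Toeplitz–Hausdorff theorem, the image of a complex subspace under $B$ is a convex cone.

(i) Take a maximizer in (7) and multiply its $j$th entry by $e^{\mathrm ij\chi}$. As $\chi$ varies, $B$ traces the circle $|\zeta-1|=s$. The convex cone generated by this circle contains the stated sector.

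(ii) Suppose that $e^{\mathrm i\psi}\notin B(\Pi)$ with $|\psi|<\varphi'$. By separation, there is $\chi$ with $\cos(\psi-\chi)\le0$ and $\operatorname{Re}(e^{-\mathrm i\chi}B)\ge0$ on $\Pi$. Then $\cos\chi\le\sin|\psi|$. Hence the Hermitian form

$$J(\xi)=\operatorname{Re}\Big(e^{-\mathrm i\chi}\sum_i\tau_i\bar\xi_i\xi_{i+1}\Big)$$

is at most $\sin|\psi|\,\|\xi\|^2$ on a hyperplane. Its second largest eigenvalue is therefore less than $\sin\varphi'$.

Regard the $\tau_i$ as edge weights on an $m$-cycle, and choose an edge of largest weight $\tau$. The $m-3$ edges disjoint from it are consecutive, so the product of their weights is at least $\Lambda^{-1/2}$. One of them has weight $\tau'\ge\Lambda^{-1/(2m-6)}$. Since $m\ge5$, at most one edge joins these two edges. Call its weight $\tau''$, with $\tau''=0$ if there is none.

The restriction of $2J$ to the four endpoints has eigenvalues $\pm\sigma_1,\pm\sigma_2$, where $\sigma_1\ge\sigma_2$ and

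$$\sigma_1\sigma_2=\tau\tau',\qquad\sigma_1^2+\sigma_2^2=\tau^2+\tau'^2+\tau''^2\le3\tau^2.$$

Thus $\sigma_2\ge\tau'/\sqrt3$. By interlacing, the second largest eigenvalue of $J$ is at least $\sin\varphi'$, a contradiction. ∎

## 3 Algorithm and convergence results

We first state the method. We then prove two positivity properties and combine them to obtain the rate.

### 3.1 Algorithm

**Algorithm 3.1.**

*Step 0.* Choose $a\in(0,1/2)$, $\kappa\in\{0,1/4\}$, $\eta\in(0,a]$ and penalties with $\min_i\beta_i=1$ such that (8) holds. If $\kappa=1/4$, require also $\beta_m\ge\beta_{m-2}$. Put

$$\nu=1-a,\qquad\varepsilon=\frac\eta{32m},\qquad C=\varepsilon^2(\Delta^{-\nu}-1),\qquad h=\frac{\beta_{m-2}(C+\beta_m)}{\beta_m(C+\beta_{m-2})}.$$

Let the $c_{ij}$ be the Taylor coefficients of

$$C_m=\frac C{1-\kappa h},\qquad C_{m-2}=-\frac{\kappa hC}{1-\kappa h},\qquad C_i=0\ \text{ otherwise}.$$

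Choose $x^0,\lambda^0$ and set $k=0$.

*Step 1.* Compute $x^{k+1}$ by (2).

*Step 2.* Compute $\lambda^{k+1}$ by (4), increase $k$ by one, and return to Step 1.

**Remark 3.1.** Put $Z=\varepsilon^2\Delta^{-\nu}$. In $\mathbb D$ we have $\operatorname{Re}Z>0$ and $C+\beta_i=Z+\beta_i-\varepsilon^2$. Hence

$$\max\{|Z|,\beta_i/2\}\le|C+\beta_i|\le|Z|+\Lambda.\tag{9}$$

If $\kappa=1/4$, then $h$ is a convex combination of $1$ and $\beta_{m-2}/(C+\beta_{m-2})$, so $|\kappa h|\le1/2$. The $C_i$ are therefore analytic in $\mathbb D$ and vanish at $0$, as (4) requires. For $\kappa=0$ we obtain the residual rule

$$\lambda^k=\lambda^0-\varepsilon^2\sum_{j=1}^k\Big[\prod_{t=1}^j\Big(1-\frac at\Big)\Big](Ax^{k+1-j}-b).$$

The normalization $\min_i\beta_i=1$ loses nothing. Multiplying $\theta$, $\lambda^0$, the $\beta_i$ and the $c_{ij}$ by a common positive factor leaves the primal iterates unchanged.

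### 3.2 Two positivity properties

Put $\ell=\lambda^0-\lambda^*$ and

$$R=\frac{r_m-\kappa hr_{m-2}}{1-\kappa h},\qquad v_i=\frac{\beta_i(r_i-R)}{C+\beta_i},\qquad q_i=R+v_i.$$

The choice of $h$ gives $v_m=\kappa v_{m-2}$. Since $\sum_iC_ir_i=CR$, equation (6) yields

$$p_i=\ell/\Delta-(C+\beta_i)q_i.\tag{10}$$

We can recover $v$ and $r$ from $q$ through

$$v_i=q_i-\frac{q_m-\kappa q_{m-2}}{1-\kappa},\qquad r_i=q_i+\frac C{\beta_i}v_i,\qquad r_0=zr_m.\tag{11}$$

**Lemma 3.1.** Let $z\in\mathbb D$ and $\vartheta=\arg\Delta$. For arbitrary $q_1,\dots,q_m\in\mathbb C^l$, define $v$ and $r$ by (11). Put

$$\Phi=\sum_i(r_i-r_{i-1})^{\mathsf H}q_i,\qquad Y^2=|\Delta|\,\|q_m\|^2+|\Delta|^{-\nu}\|v\|^2.$$

Then $\operatorname{Re}(e^{\mathrm i\varepsilon\vartheta}\Phi)\ge\varepsilon^3Y^2$.

**Proof.** We may work coordinatewise and take $l=1$. Let $q_0=zq_m$, $y_i=q_i-q_{i-1}$ and $X=\sum_i|y_i|^2$. Since $\sum_iy_i=\Delta q_m$, the numbers $|\Delta q_m|^2$ and $|q_i-q_m|^2$ are at most $mX$. Also

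$$v_i=q_i-q_m+\frac{\kappa}{1-\kappa}(q_{m-2}-q_m),$$

so $\|v\|^2\le2m^2X$. Substituting (11) gives

$$\Phi=\Phi_0+\bar C\big(B(v)+\bar\Delta\bar v_mq_1/\beta_m\big),\qquad\Phi_0=\sum_i\bar y_iq_i.\tag{12}$$

We first treat $\Phi_0$. Because $2\operatorname{Re}\Delta=|\Delta|^2+1-|z|^2$,

$$\operatorname{Re}\Phi_0=\frac X2+\frac{1-|z|^2}2|q_m|^2\ge\frac X4+\frac{\cos\vartheta}{2m}|\Delta||q_m|^2.$$

Moreover, $\Phi_0-\bar\Delta|q_m|^2=\sum_i\bar y_i(q_i-q_m)$ has modulus at most $mX$. Now use $\cos\varepsilon\vartheta\ge1/2$, $|\sin\varepsilon\vartheta|\le2\varepsilon$ and $\sin\varepsilon\vartheta\sin\vartheta\ge\varepsilon\sin^2\vartheta$. They give

$$\begin{aligned}\operatorname{Re}(e^{\mathrm i\varepsilon\vartheta}\Phi_0)&\ge\Big(\frac18-2m\varepsilon\Big)X+\Big(\frac{\cos\vartheta}{4m}+\varepsilon\sin^2\vartheta\Big)|\Delta||q_m|^2\\&\ge\frac{\|v\|^2}{32m^2}+\varepsilon|\Delta||q_m|^2.\end{aligned}\tag{13}$$

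Next, $\bar C=|Z|e^{\mathrm i\nu\vartheta}-\varepsilon^2$ and $|B(v)|\le2\|v\|^2$. Condition (8) with $\chi=\nu\vartheta$, together with $\pi\varepsilon\le\eta/2$, gives

$$\operatorname{Re}\big(e^{\mathrm i\varepsilon\vartheta}\bar CB(v)\big)\ge\frac\eta2|Z|\|v\|^2-2\varepsilon^2\|v\|^2.\tag{14}$$

Finally, $|C|\le3|Z|$, $|Z\Delta|\le2\varepsilon^2$ and $|q_1|\le|q_m|+2\|v\|$. By Young's inequality, the remaining term of (12) has modulus at most

$$12\varepsilon^2\|v\|^2+\frac\eta4|Z|\|v\|^2+\frac{18\varepsilon^2}\eta|\Delta||q_m|^2.$$

We have $14\varepsilon^2\le1/(32m^2)$ and $18\varepsilon^2/\eta\le\varepsilon/2$. Combining this with (13) and (14), we obtain

$$\operatorname{Re}(e^{\mathrm i\varepsilon\vartheta}\Phi)\ge\frac\varepsilon2|\Delta||q_m|^2+\frac\eta4|Z|\|v\|^2\ge\varepsilon^3Y^2.\qquad∎$$

To cancel the factor $C+\beta_i$ in (10), we apply Lemma 2.1 with a different series in each block. Put

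$$N=C+\Lambda,\qquad f=\Delta^{-\varepsilon}N,\qquad g_i=\frac N{\Delta(C+\beta_i)},\qquad E_k=\sum_i\big\langle(\Delta fu_i)_k,(\Delta g_ip_i)_k\big\rangle.$$

By (6) and (10),

$$\Delta fu_i=f\,(r_i-r_{i-1}+e_i),\qquad\Delta g_ip_i=g_i\ell-Nq_i.\tag{15}$$

**Lemma 3.2.** For every $n\ge0$,

$$\sum_{k=0}^nE_k\ge\frac{\varepsilon^2}2(n+1)^{\varepsilon-a}\sum_{k=0}^n\operatorname{gap}(x^{k+1})\ge0.\tag{16}$$

Moreover, the series $q_i,r_i,u_i,p_i$ and $\lambda$ converge in $\mathbb D$.

**Proof.** For $0<t<1$, the coefficients of $\Delta^{-t}$ are $\prod_{j=1}^n(1-(1-t)/j)$. They are positive, decreasing and convex. By Bernoulli's inequality they are at least $t(n+1)^{t-1}$. Hence

$$f=\varepsilon^2\Delta^{-(1-a+\varepsilon)}+(\Lambda-\varepsilon^2)\Delta^{-\varepsilon}$$

is regular, with $f_n\ge\frac12\varepsilon^2(n+1)^{\varepsilon-a}$.

For $g_i$ we use the classical representation (see [20]), valid for $0<\nu<1$ and $\sigma>0$,

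$$\frac{\Delta^{\nu-1}}{\Delta^\nu+\sigma}=\frac{\sin\pi\nu}\pi\int_0^\infty\frac{\sigma t^{\nu-1}}{t^{2\nu}+2\sigma t^\nu\cos\pi\nu+\sigma^2}\,\frac{dt}{\Delta+t}.$$

Each $1/(\Delta+t)=\sum_k(1+t)^{-k-1}z^k$ is regular, so the left side is regular. With $\sigma=\varepsilon^2/(\beta_i-\varepsilon^2)$ we have

$$g_i=\frac1\Delta+\frac{\Lambda-\beta_i}{\beta_i-\varepsilon^2}\cdot\frac{\Delta^{\nu-1}}{\Delta^\nu+\sigma}.$$

Thus $g_i$ is regular and all its coefficients are at least $1$. Lemma 2.1 now gives (16).

To prove convergence, fix $\rho\in(0,1)$ and write $\|y\|_\rho^2=\sum_k\rho^{2k}\|y_k\|^2$. Summation by parts in (16) gives $\sum_{k\le n}\rho^{2k}E_k\ge0$.

Let $Q=(Nq_i)_i$. By (11), the two expressions in (15), stacked over $i$, are $TQ+fe$ and $g\ell-Q$, where $T$ is a matrix function analytic in $\mathbb D$. Since $(q_m,v)$ determines $q$ linearly, Lemma 3.1 shows that the Hermitian part of $T$ is at least $c_\rho I$ on $|z|=\rho$, for some $c_\rho>0$.

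Let $Q^{[n]}$ be the truncation of $Q$ to degree $n$. Up to degree $n$, the series $TQ$ and $TQ^{[n]}$ agree. Parseval's identity therefore gives

$$c_\rho\|Q^{[n]}\|_\rho^2\le\|TQ^{[n]}\|_\rho\|g\ell\|_\rho+\|fe\|_\rho\big(\|g\ell\|_\rho+\|Q^{[n]}\|_\rho\big).$$

As $T$ is bounded on $|z|=\rho$, the norms $\|Q^{[n]}\|_\rho$ are bounded in $n$. So $Q$ converges in $\mathbb D$. The other series converge by (6) and (9)–(11). ∎

### 3.3 Convergence rate

In this subsection, $U\lesssim V$ means $U\le M_m(\Lambda/\eta)^{n_0}V$, where $M_m$ depends only on $m$ and $n_0$ is an absolute constant. Both may change from line to line.

**Theorem 3.1.** Under Assumptions 2.1 and 2.2, the iterates of Algorithm 3.1 satisfy, for all $K\ge1$,

$$\operatorname{gap}(\bar x^K)\lesssim D^2K^{2a-1},\qquad\|A\bar x^K-b\|\lesssim DK^{3a/2-1}.$$

The algorithm has loss $2a$.

**Proof.** Fix $z\in\mathbb D$, and write $d=|\Delta|\le2$ and $W=d^{-\varepsilon}|N|^2$. By (9),

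$$d^{-\varepsilon-2\nu}\lesssim W\lesssim d^{-\varepsilon-2\nu},\qquad\Big|\frac1{C+\beta_i}-\frac1N\Big|\lesssim d^{2\nu}.$$

By (11) and the definition of $Y$,

$$\|v\|\le d^{\nu/2}Y,\qquad\|r_m\|\lesssim d^{-1/2}Y,\qquad\|r_i-r_{i-1}\|\lesssim d^{-\nu/2}Y.\tag{17}$$

Use (15), $\sum_ie_i=0$ and $\sum_i(r_i-r_{i-1})=\Delta r_m$. They give

$$\sum_i(\Delta fu_i)^{\mathsf H}(\Delta g_ip_i)=We^{\mathrm i\varepsilon\vartheta}(\Xi-\Phi),$$

where

$$\Xi=-\sum_ie_i^{\mathsf H}v_i+\frac{(\Delta r_m)^{\mathsf H}\ell}{\Delta N}+\sum_i\frac{(r_i-r_{i-1}+e_i)^{\mathsf H}\ell}\Delta\Big(\frac1{C+\beta_i}-\frac1N\Big).$$

From (17), $\nu<1$ and $d\le2$,

$$|\Xi|\lesssim DY\big(d^{\nu/2}+d^{\nu-1/2}+d^{3\nu/2-1}\big)+D^2d^{2\nu-1}\lesssim DYd^{3\nu/2-1}+D^2d^{3\nu-2}.$$

Lemma 3.1 and Young's inequality now yield

$$\operatorname{Re}\sum_i(\Delta fu_i)^{\mathsf H}(\Delta g_ip_i)+\frac{\varepsilon^3}2WY^2\lesssim D^2Wd^{3\nu-2}\lesssim D^2d^{-1-a-\varepsilon}.\tag{18}$$

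Take $\rho=1-1/(2K)$, and let $\oint$ denote the mean over $z=\rho e^{\mathrm i\omega}$, $|\omega|\le\pi$. On this circle $d$ is at least an absolute multiple of $K^{-1}+|\omega|$. Hence $\oint d^{-1-t}\lesssim K^t$ for $a\le t\le1$. Averaging (18) and using Parseval's identity, we get

$$\sum_{k\ge0}\rho^{2k}E_k+\frac{\varepsilon^3}2\oint WY^2\lesssim D^2K^{a+\varepsilon}.\tag{19}$$

The first sum equals $(1-\rho^2)\sum_n\rho^{2n}\sum_{k\le n}E_k$, and each term is nonnegative by (16). Keep only $K\le n<2K$, where $\rho^{2n}\ge1/16$. Then (16) and (19) give

$$K^{\varepsilon-a}\sum_{k=1}^K\operatorname{gap}(x^k)\lesssim D^2K^{a+\varepsilon}.$$

Convexity of the gap proves the first estimate.

The vector $K(A\bar x^K-b)$ is the coefficient of $z^{K-1}$ in $r_m/\Delta$. Cauchy's estimate, (17) and (19) give

$$K\|A\bar x^K-b\|\lesssim\oint d^{-3/2}Y\lesssim\Big(\oint WY^2\Big)^{1/2}\Big(\oint d^{-1-(2a-\varepsilon)}\Big)^{1/2}\lesssim DK^{3a/2}.$$

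The growth condition on the multipliers follows from Lemma 3.2. ∎

**Corollary 3.1.** (i) For every $\delta\in(0,1)$, some residual rule has loss $\delta$ with spread $(2/\delta)^{2(m-2)}$. If $m\ge4$, some linear rule has loss $\delta$ with spread $4(8/\delta)^{2(m-3)}$.

(ii) For every $K\ge8$ there is a scheme, depending only on $m$ and $K$, for which

$$\operatorname{gap}(\bar x^K)+D\|A\bar x^K-b\|\le M_mD^2(\log K)^{n_1m}/K$$

under Assumptions 2.1 and 2.2. Here $n_1$ is an absolute constant.

**Proof.** For (i), take $a=\delta/2$ in Lemma 2.2(ii) and (iii). For (ii), take $a=1/\log K$ in Lemma 2.2(ii). Then $K^a=e$ and $\Lambda/\eta=3(\log K)^{4m-7}$. ∎

## 4 Lower bounds

Throughout Section 4.1 we fix an arbitrary scheme (2), (4) with loss $\delta<1$. Scalar examples force $|C|$ to grow quickly as $z\to1$, while examples with six constraints restrict its argument. For an analytic function these two demands conflict.

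### 4.1 The test problems

All examples have $b=0$ and the KKT point $(0,0)$. A block is *frozen* if $\mathcal X_i=\{0\}$ and $\theta_i=0$. The other blocks are unconstrained.

We use the following elementary estimate. If $|\sum_{k<K}y_k|\le MK^t$ for all $K\ge1$, with $0\le t\le1$, then summation by parts gives

$$\Big|\sum_ky_kz^k\Big|\le M|\Delta|(1-|z|)^{-1-t}\qquad(z\in\mathbb D).\tag{20}$$

Put $C^{(j)}=C-\Delta\sum_{i<j}C_i$.

**Lemma 4.1.** Fix $\vartheta_0<\pi/2$. As $\Delta\to0$ with $|\arg\Delta|\le\vartheta_0$, we have $1/C=O(|\Delta|^{1-\delta})$ and $C^{(j)}/C\to1$ for each $j$.

**Proof.** Take $l=1$ and $A_i=1$ for all $i$. Let $\theta_j=0$ and freeze the other blocks. Then $r_i=x_j^0+zu_j$ for $1\le i<j$, and $r_i=u_j$ for $i\ge j$. The $j$th subproblem gives $\lambda=\beta_ju_j$. By (6),

$$(C^{(j)}+\beta_j)u_j=\lambda^0/\Delta-x_j^0\sum_{i<j}C_i.$$

In the given sector, $1-|z|$ is comparable to $|\Delta|$ for small $\Delta$. The bound on the constraint violation and (20) thus give $u_j=O(|\Delta|^{-\delta})$.

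The start $(\lambda^0,x_j^0)=(1,0)$ shows that $1/C^{(j)}=O(|\Delta|^{1-\delta})$. The start $(0,1)$ then shows that $C-C^{(j)}=O(|\Delta|^{1-\delta})\,C^{(j)}$. ∎

**Lemma 4.2.** There are no $z\in\mathbb D$ and $r_1,\dots,r_m,\lambda\in\mathbb C^3$ with $\lambda\ne0$ that satisfy, with $r_0=zr_m$,

$$\lambda=-\sum_iC_i(z)r_i,\qquad(r_i-r_{i-1})^{\mathsf H}(\lambda-\beta_ir_i)=0\quad(i=1,\dots,m).\tag{21}$$

**Proof.** Suppose that such vectors exist at a point $z_0$. Replace each vector $y\in\mathbb C^3$ by $\tilde y=(y,\mathrm iy)\in\mathbb C^6$. This preserves (21) and makes every bilinear product $\tilde y^\top\tilde y'$ vanish.

Let $U_i\subset\mathbb R^6$ be spanned by the real and imaginary parts of $\tilde u_i=(\tilde r_i-\tilde r_{i-1})/(1-z_0)$. Let $P_i$ be the orthogonal projector onto $U_i$. At $z=z_0$, the vectors with tildes solve

$$u_i=P_iu_i,\qquad r_i=\sum_{j\le i}u_j+z\sum_{j>i}u_j,\qquad P_i(\lambda-\beta_ir_i)=0.\tag{22}$$

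Consider problem (1) with $\theta_i=0$ and with a basis of $U_i$ as the columns of $A_i$. If $U_i=\{0\}$, use a frozen block. For $x^0=0$, the generating series of a run also satisfy (22).

For each $z\in\mathbb D$, the square linear system (22) determines $u$ from $\lambda$. Indeed, if $\lambda=0$, then

$$0=2\operatorname{Re}\sum_i(r_i-r_{i-1})^{\mathsf H}r_i=\sum_i\|\Delta u_i\|^2+(1-|z|^2)\|r_m\|^2,$$

so $u=0$. Thus $r_i=R_i(z)\lambda$, with $R_i$ analytic in $\mathbb D$. By (6),

$$\Big(I+\sum_iC_i(z)R_i(z)\Big)\lambda(z)=\lambda^0/\Delta.$$

By Definition 2.1, $\lambda(z)$ converges in $\mathbb D$ for every $\lambda^0\in\mathbb R^6$. So the matrix on the left is onto, and hence invertible, at $z_0$. But it annihilates $\tilde\lambda\ne0$, a contradiction. ∎

**Lemma 4.3.** Let $\psi_0=\varphi$ if the scheme uses a residual rule, or let $\psi_0=\varphi'$ if $m\ge5$. If $1/C=O(\Delta^{1-t})$ for real $\Delta\downarrow0$, then $t\ge2\psi_0/\pi$.

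**Proof.** Fix $0<\vartheta_0<\pi/2$ and $0<\psi<\psi_0$. We claim that

$$|\arg(C/\Delta)|<\pi-\psi\qquad\text{for all small }\Delta\ne0\text{ with }|\arg\Delta|<\vartheta_0.\tag{23}$$

Suppose not. Then there is a sequence $z\to1$ in this sector along which the unit numbers $\zeta=-(\Delta/C)/|\Delta/C|$ converge to some $\zeta_0$ with $|\arg\zeta_0|\le\psi$. After passing to a subsequence, the hyperplanes

$$\Pi(z)=\Big\{v:\sum_iC_i(z)v_i/\beta_i=0\Big\}$$

converge to a hyperplane $\Pi$. For a residual rule, $\Pi=\Pi_0$.

By Lemma 2.3 there are $v^+,v^-\in\Pi$ such that $B(v^+)$ and $B(v^-)$ are linearly independent over $\mathbb R$ and $\bar\zeta_0$ is a strictly positive combination of them. Choose $v^\pm(z)\in\Pi(z)$ tending to $v^\pm$, and put

$$\sigma_i^\pm=v_i^\pm(z)/\beta_i,\qquad\sigma_0^\pm=z\sigma_m^\pm,\qquad b_i^\pm=\beta_i\,\overline{(\sigma_i^\pm-\sigma_{i-1}^\pm)}\,\sigma_i^\pm.$$

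Each $b_i^\pm$ converges, and $\sum_ib_i^\pm\to B(v^\pm)$.

For $y\in\mathbb C^m$ let $L_iy=\sum_{j\le i}y_j+z\sum_{j>i}y_j$. We look for a solution of (21) of the form

$$\lambda=(0,0,1),\qquad r_i=\Big(\sqrt{t_+|\Delta/C|}\,\sigma_i^+,\ \sqrt{t_-|\Delta/C|}\,\sigma_i^-,\ -L_iy/C\Big),\qquad t_\pm>0.$$

With this choice, (21) becomes

$$\sum_i\frac{C^{(i)}}Cy_i=1,\qquad\overline{\zeta y_i}\Big(1+\frac{\beta_iL_iy}C\Big)=t_+b_i^++t_-b_i^-\quad(i=1,\dots,m).\tag{24}$$

These are $2m+2$ real equations in the $2m+2$ real unknowns $(y,t_+,t_-)$. They depend smoothly on the parameters $z$, $1/C$, $C^{(i)}/C$, $\zeta$ and $b_i^\pm$.

By Lemma 4.1, the limiting system is real-linear. Eliminating $y$ from it leaves

$$t_+B(v^+)+t_-B(v^-)=\bar\zeta_0.$$

So the limiting system is nonsingular, and its solution has $t_\pm>0$. By the implicit function theorem, (24) has a solution with $t_\pm>0$ far along the sequence. This contradicts Lemma 4.2 and proves (23).

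Now substitute $\Delta=w^{-2\vartheta_0/\pi}$. By (23), the function $(C/\Delta)^{\pi/(2\pi-2\psi)}$ is analytic with positive real part on some half-plane $\operatorname{Re}w>w_0$. By the Schwarz lemma it is $O(w)$ for real $w\to\infty$. Hence

$$|C/\Delta|=O\big(\Delta^{-(\pi-\psi)/\vartheta_0}\big)\qquad(\Delta\downarrow0).$$

By hypothesis, $|C/\Delta|$ is at least a positive multiple of $\Delta^{t-2}$. Therefore $2-t\le(\pi-\psi)/\vartheta_0$. Let $\vartheta_0\uparrow\pi/2$ and $\psi\uparrow\psi_0$. ∎

### 4.2 Sharpness results

**Theorem 4.1.** Let $m\ge3$, let the penalties be not all equal, and let $\varphi$ be given by (7). Let $\delta\in[0,1)$. If $\delta>4\varphi/\pi$, some residual rule has loss $\delta$ with these penalties. If $\delta<4\varphi/\pi$, none does.

**Proof.** The first statement follows from Lemma 2.2(i) and Theorem 3.1, with $a=\delta/2$.

For the second, suppose that a residual rule has loss $\delta$, and choose $i<j$ with $\beta_i\ne\beta_j$. Take $l=1$ and all constraint coefficients equal to $1$. Let $\theta_i(x_i)=\mu x_i^2/2$ with $\mu>0$, let $\theta_j=0$, and freeze the other blocks. Start from $x^0=0$ and $\lambda^0=1$, so that $D=1$.

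The two subproblems and the rule give

$$\mu u_i=\lambda-\beta_i(\Delta u_i+zr_m),\qquad\lambda=\beta_jr_m=1/\Delta-Cr_m.$$

Consequently,

$$(\mu+\beta_i\Delta)\,\Delta\,(C+\beta_j)\,u_i=\beta_j-z\beta_i.\tag{25}$$

The gap bound says that $|\sum_{k=1}^Kx_i^k|\le\sqrt{2M/\mu}\,K^{(1+\delta)/2}$. By (20),

$$|u_i(z)|\le\sqrt{2M/\mu}\,\Delta^{-(1+\delta)/2}\qquad(0<z<1).$$

Since $M$ does not depend on $\mu$, we may take $\mu=\Delta$ in (25). The right side of (25) tends to $\beta_j-\beta_i\ne0$, so $1/C=O(\Delta^{1-\delta/2})$. Lemma 4.3 gives $\delta/2\ge2\varphi/\pi$. ∎

**Theorem 4.2.** Let $\delta\in(0,1)$.

(i) For $m\ge3$, no residual rule has loss $0$. The infimum $\Lambda_{\rm res}$ of the spreads of schemes with a residual rule and loss $\delta$ satisfies

$$(\pi\delta)^{-2(m-2)}\le\Lambda_{\rm res}\le(2/\delta)^{2(m-2)}.$$

(ii) For $m\ge5$, no linear rule has loss $0$. The infimum $\Lambda_{\rm lin}$ of the spreads of all schemes with loss $\delta$ satisfies

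$$(\sqrt3\,\pi\delta)^{-2(m-3)}\le\Lambda_{\rm lin}\le4(8/\delta)^{2(m-3)}.$$

**Proof.** The upper bounds are Corollary 3.1(i). By Lemmas 4.1 and 4.3, every attained loss is at least $2\psi_0/\pi$.

In case (i), $\tau_1\cdots\tau_{m-2}\ge\Lambda^{-1/2}$ and $s\ge\frac12\max_{i\le m-2}\tau_i$. Hence $\psi_0=\varphi\ge\frac12\Lambda^{-1/(2m-4)}$. In case (ii), $\psi_0=\varphi'\ge\Lambda^{-1/(2m-6)}/(2\sqrt3)$. Both bounds are positive, and rearranging gives the claims. ∎

### 4.3 Discussion

For three blocks with $\beta_2<2\beta_1$ and penalties not all equal, Theorem 4.1 says that the supremum of the rate exponents over all residual rules is

$$1-\frac4\pi\arcsin\Big(\frac12\sqrt{\beta_2/\beta_1}\Big).$$

With residual rules, a small loss requires $\beta_1,\dots,\beta_{m-1}$ to decrease along the sweep. In SGADMM, by contrast, the second penalty is the larger one.

The results have four limitations.

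1. They concern averaged iterates, and the iterates themselves can drift along an unbounded solution set. For example, take $\kappa=0$, $\theta=0$, $A_i=1$, $b=0$, $x^0=0$ and $\lambda^0=1$. For $i\ge2$ we get $u_i=(\beta_i^{-1}-\beta_{i-1}^{-1})\beta_m/(\Delta^2(C+\beta_m))$. If $\beta_i\ne\beta_{i-1}$, this grows like $\Delta^{-1-a}$, so its coefficients are unbounded.
2. Algorithm 3.1 stores past residuals and has large constants. We claim no practical advantage over back substitution.
3. The lower bounds do not cover nonlinear or time-varying rules, proximal terms, or rules with partial residuals when $m=3$ or $4$.
4. Theorem 4.1 leaves the endpoint $\delta=4\varphi/\pi$ undecided.

## 5 Conclusions

Block-dependent penalties, combined with a linear multiplier rule with memory, bring the unmodified Gauss–Seidel sweep arbitrarily close to the ergodic exponent of SGADMM for any number of blocks. From five blocks on, no scheme of the form (2), (4) with subexponential multipliers attains that exponent. Coming within $\delta$ of it requires a penalty ratio of order $\delta^{-2(m-3)}$, and such a ratio suffices. We have not determined the best power of the logarithm in Corollary 3.1(ii).
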